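\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\abstractname}{Summary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wa}{\omega_{\rm avg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hs}[1]{\|#1\|_{\rm HS}}

\begin{document}

\title{A Necessary and Sufficient Condition for the Semicircle Law
of Sparse and Chung--Lu Weighted Networks at Vanishing Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normalized Laplacian matrix of a weighted random network is expected to
have a semicircular eigenvalue distribution when the degrees are large and the
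link weights are not too uneven. Sakumoto and Aida gave a sufficient condition
for Chung--Lu networks with bounded weights. We give a condition that is
necessary and sufficient, for any prescribed radius $r_n\to0$ of the semicircle.
It applies to every sparse network with independent links, each having its own
weight distribution. It also applies to Chung--Lu networks of any density with
i.i.d.\ weights, provided that $nr_n\to\infty$. We make no assumption on the
moments of the weights, the minimum degree, or the concentration of the degrees.
For example, take a Chung--Lu network with average degree $\wa=o(n)$ and a fixed
weight distribution of finite variance. It obeys a semicircle law if and only if
all but $o(n)$ nodes have expected degree much larger than $\sqrt{\wa}$.
\end{abstract}

\section{Introduction}

The eigenvalues of the normalized Laplacian matrix govern random walks and
diffusion on a weighted network. In a large network the individual link weights
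are seldom known. It is therefore useful to know exactly when the eigenvalue
distribution has a universal shape, and which statistics determine its width.

Random matrix theory supplies such a shape, the semicircle. Chung, Lu and
Vu~\cite{CLV} obtained it for unweighted networks with expected degrees
$\omega_i$ under the condition $\omega_{\min}^2\gg\wa$, where $\omega_{\min}$
and $\wa$ are the minimum and the average of the $\omega_i$. Sakumoto and
Aida~\cite{SA} added i.i.d.\ link weights $0<W\le1$. Their degree condition and
their radius are
\begin{equation}\label{eq:SA}
 \omega_{\min}^2\gg\frac{\wa}{\E W^2},
 \qquad
 \tilde r=\frac{2}{\sqrt{\wa}}\,\frac{\sqrt{\E W^2}}{\E W}.
\end{equation}
Both arguments replace the degrees by their expectations. Chen, Chen and
Zhu~\cite{CCZ} recently proved the unweighted law for the normalized Laplacian
itself, assuming $\omega_{\min}^2\gg\wa$ and $\wa=o(n)$. Their condition is
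optimal for Erd\H{o}s--R\'enyi graphs. For unequal degrees they propose replacing
it by a condition on the lower tail of the degree
sequence~\cite[Remark~3]{CCZ}. Wang, Li and Huang~\cite{WLH} study sufficient
and necessary degree conditions in the unweighted configuration model. For the
complete graph with i.i.d.\ weights, Bordenave, Caputo and Chafa\"i obtained the
semicircle under finite variance~\cite{BCC1} and other limits under heavy
tails~\cite{BCC2}.

More is known for matrices with independent entries. Under Lindeberg-type
conditions, the semicircle appears when the row sums of the variances are nearly
constant~\cite{GNT,Chin}. Chin~\cite{Chin} proved the converse, assuming that
large entries are rare and that the row sums are uniformly integrable. These
results do not characterize the semicircle law of the normalized Laplacian. Its
entries are coupled through the degrees, and with general weights the degrees
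need not concentrate.

In this paper we obtain such a characterization for radii $r_n\to0$
(Theorem~\ref{thm:main}). It covers all sparse networks with independent links,
and weighted Chung--Lu networks of any density when $nr_n\to\infty$. The main
part is necessity. We show that the semicircle law itself forces the degrees to
concentrate, large entries to be rare, and the variances to balance.
Theorem~\ref{thm:CL} then gives the exact replacement for the degree condition
in~\eqref{eq:SA} when $\tilde r\to0$. It also gives the exact lower-tail
condition for the problem raised in~\cite{CCZ}.

Section~\ref{sec:pre} introduces the models and the tools.
Section~\ref{sec:main} states and proves the theorems. Section~\ref{sec:ex}
works out examples, and Sect.~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Spectral Graph Theory}

A weighted network $G$ on $V=\{1,\dots,n\}$ is described by a symmetric matrix
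$A$ with entries $A_{ij}\ge0$. The pair $ij$ is a link if $A_{ij}>0$, and loops
are allowed. Put
\[
 d_i=\sum_{j}A_{ij},\qquad D=\operatorname{diag}(d_i),\qquad
 N=I-D^{-1/2}AD^{-1/2},
\]
with the convention $0^{-1/2}=0$. Given a radius $r=r_n>0$, we always write
\[
 s=r/2,\qquad X=(I-N)/s .
\]
Vectors are identified with diagonal matrices. We write $a\wedge b$ for the
minimum and $a\vee b$ for the maximum. Limits are taken as $n\to\infty$.

For a symmetric $n\times n$ matrix $B$, let $\mu_B$ be its empirical eigenvalue
distribution, so that $\mu_B(f)=n^{-1}\Tr f(B)$. For
$f\in C_c^\infty(\mathbb R)$, the rank and Hoffman--Wielandt
inequalities~\cite[Appendix~A]{BS} give
\begin{equation}\label{eq:pert}
 |\mu_B(f)-\mu_{B'}(f)|\le
 \min\Bigl\{\|f'\|_1\frac{\rank(B-B')}{n},\
 \|f'\|_\infty\frac{\hs{B-B'}}{\sqrt n}\Bigr\},
\end{equation}
where $\hs{B}^2=\sum_{i,j}B_{ij}^2$. Call a random symmetric matrix
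\emph{negligible} if it is a sum $B_1+B_2$ of symmetric matrices with
$\E\rank B_1=o(n)$ and $\E\hs{B_2}^2=o(n)$. By~\eqref{eq:pert}, adding a
negligible matrix changes $\mu_B(f)$ by $o(1)$ in $L^1$. Negligibility is
preserved by $B\mapsto\Theta B\Theta$ for uniformly bounded random diagonal
$\Theta$.

Let $\cN_a(B)$ count the eigenvalues of $B$ of modulus greater than $a$. The
standard inequalities for singular values give
\begin{equation}\label{eq:count}
 \cN_a(\Theta B\Theta)\le\cN_a(B)\quad(\Theta\in[0,1]^n),\qquad
 \cN_{2a}(B-B')\le\cN_a(B)+\cN_a(B').
\end{equation}

\subsection{Random Matrix Theory}

From now on the variables $(A_{ij})_{i\le j}$ are independent, and their
distributions may depend on $n$. Put $p_{ij}=\PP(A_{ij}>0)$. Let $\sigma$ be the
distribution with density $(2\pi)^{-1}\sqrt{4-\lambda^2}$ on $[-2,2]$. We say
that $G$ \emph{obeys the semicircle law with radius $r$} if $\E\mu_X\to\sigma$
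weakly. This means that the mean eigenvalue distribution of $N$, viewed on the
scale $r$, approaches the semicircle on $[1-r,1+r]$. It says nothing about the
extreme eigenvalues.

The \emph{weighted Chung--Lu network} is the model of~\cite{SA}. It has
\[
 p_{ij}=\rho\,\omega_i\omega_j\le1\quad(i,j\in V),\qquad
 \omega_i>0,\qquad \rho=\frac1{\sum_i\omega_i}=\frac1{n\wa},
\]
and its links carry independent copies of a weight $W>0$. The distribution of
$W$ may depend on $n$; we call $W$ \emph{fixed} if it does not. Note that
$\omega_i=\sum_jp_{ij}\le n$.

We consider the following two settings.
\begin{itemize}
\item[(S)] $G$ is \emph{sparse}: there is $V_0\subset V$ with $|V_0|=n-o(n)$ and
 $\max_{i,j\in V_0}p_{ij}\to0$. The distributions of the $A_{ij}$ are otherwise
 arbitrary.
\item[(CL)] $G$ is a weighted Chung--Lu network and $nr\to\infty$. Here we put
 $V_0=\{i:\omega_i\le\sqrt{nr}\,\wa\}$, which has $n-o(n)$ elements by Markov's
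 inequality.
\end{itemize}
A weighted Chung--Lu network with $\wa=o(n)$ satisfies (S), with
$V_0=\{i:\omega_i\le(n/\wa)^{1/4}\wa\}$.

\begin{lemma}\label{lem:CL}
Every weighted Chung--Lu network has the following properties.
\begin{itemize}
\item[(a)] $\E X_{ij}\le e\rho\sqrt{\omega_i\omega_j}/s$.
\item[(b)] If $(1-\gamma)\omega_j\le\omega_i\le\omega_j$, the distributions of
 $d_i$ and $d_j$ have a coupling with $d_i\le d_j$ and
 $\PP(d_j>2d_i)\le2\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Given the set of links, the weights at node $i$ are exchangeable. Let $k$ be the
number of links at $i$ other than $ij$. With $0/0=0$,
\[
 \E\frac{A_{ij}}{d_i}=p_{ij}\,\E\frac1{1+k}
 =p_{ij}\int_0^1\prod_{l\ne j}(1-p_{il}u)\,du
 \le p_{ij}\int_0^1e^{1-\omega_iu}\,du\le e\rho\,\omega_j .
\]
The Cauchy--Schwarz inequality gives (a). For (b), keep each link at $j$
independently with probability $\omega_i/\omega_j$. The total weight kept is
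distributed as $d_i$. Given row $j$, the weight lost has mean at most
$\gamma d_j$, so Markov's inequality applies.
\end{proof}

In both settings we therefore have
\begin{equation}\label{eq:uan}
 \max_{i,j\in V_0}\PP(X_{ij}>\eps)\to0\qquad\text{for every }\eps>0 .
\end{equation}
Indeed, the probability is at most $p_{ij}$ under (S), and
$\E X_{ij}\le2e/\sqrt{nr}$ under (CL). The next lemma allows us to center
truncated entries.

\begin{lemma}\label{lem:mean}
Assume (S) or (CL). Let $U\subset V_0$ and $\alpha_i,\tau_i>0$ be deterministic.
Put $B_{ij}=\alpha_i\alpha_j(A_{ij}\wedge\tau_i\tau_j)$ for $i,j\in U$, and
$B_{ij}=0$ otherwise. Suppose that $\sum_{i,j}\Var B_{ij}=O(n)$. Under (CL),
suppose also that the $\tau_i$ take $O(\log n)$ distinct values. Then $\E B$ is
negligible.
\end{lemma}

\begin{proof}
Under (S), the inequality $(\E B_{ij})^2\le p_{ij}\E B_{ij}^2$ gives
$(\E B_{ij})^2\le\frac{p_{ij}}{1-p_{ij}}\Var B_{ij}$. Hence
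$\hs{\E B}^2=o(n)$. Under (CL), we have
$\E B_{ij}=\rho(\alpha_i\omega_i)(\alpha_j\omega_j)\E(W\wedge\tau_i\tau_j)$ on
$U\times U$. Rows with the same $\tau_i$ are proportional, so the rank is
$O(\log n)$.
\end{proof}

The last lemma of this section handles the dependence between the degrees and
the entries. Part (a) uses the concentration argument of Guionnet and
Zeitouni~\cite{GZ}. It holds for all diagonal scalings at once, so it can be
applied to a scaling that depends on the matrix. Parts (b) and (c) are Wigner's
moment computation with unequal variances, as in~\cite{GNT,Chin}.

\begin{lemma}\label{lem:unif}
Let $Z$ be symmetric with independent centered entries $(Z_{ij})_{i\le j}$.
Suppose that $|Z_{ij}|\le\eps_n\to0$, and that $v_{ij}=\E Z_{ij}^2$ satisfies
$\sum_jv_{ij}\le C$ for a constant $C$. For deterministic $\theta\in[0,1]^n$ put
\[
 \nu_\theta=\E\mu_{\theta Z\theta},\qquad
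 R_i(\theta)=\theta_i^2\sum_jv_{ij}\theta_j^2 .
\]
\begin{itemize}
\item[(a)] $\E\sup_\theta|\mu_{\theta Z\theta}(f)-\nu_\theta(f)|\to0$ for every
 $f\in C_c^\infty(\mathbb R)$.
\item[(b)] Let $P(\lambda)=\lambda^4/2-2\lambda^2+1$. For each fixed $k$,
 uniformly in $\theta$,
 \begin{gather*}
  \frac1n\sum_iR_i(\theta)^k-o(1)\le\nu_\theta(\lambda^{2k})\le(4C)^k+o(1),\\
  \nu_\theta(P)=\frac1n\sum_i(R_i(\theta)-1)^2+o(1).
 \end{gather*}
\item[(c)] If $n^{-1}\sum_i|\sum_jv_{ij}-1|\to0$, then $\mu_Z\to\sigma$ weakly
 in probability.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use Talagrand's inequality~\cite{Tal}: a convex $L$-Lipschitz function of
independent variables in $[-\eps_n,\eps_n]$ deviates from its median by more
than $u$ with probability at most $4\exp(-u^2/(16\eps_n^2L^2))$. If $g$ is
convex and Lipschitz, then $\mu_{\theta Z\theta}(g)$ is a convex function of
$(Z_{ij})_{i\le j}$ with Lipschitz constant at most
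$\sqrt{2/n}\operatorname{Lip}(g)$; see~\cite{GZ}. The function $f$ is a
difference of two such functions $g$. Hence
\[
 \PP\bigl(|\mu_{\theta Z\theta}(f)-\nu_\theta(f)|>u\bigr)
 \le K_f\exp\bigl(-nu^2/(K_f\eps_n^2)\bigr),
\]
where $K_f$ depends only on $f$. Since $\eps_n\to0$, for fixed $m$ and $u$ we can
take a union bound over the $(m+1)^n$ points of $\{0,1/m,\dots,1\}^n$. Rounding
$\theta$ to this grid changes $\theta Z\theta$ by at most $2\hs Z/m$ in
Hilbert--Schmidt norm, and $\E\hs Z\le\sqrt{Cn}$. By~\eqref{eq:pert}, the upper
limit in (a) is at most $4\|f'\|_\infty\sqrt C/m$. Let $m\to\infty$.

(b) Put $v'_{ij}=\theta_i^2v_{ij}\theta_j^2$ and expand $\nu_\theta(\lambda^m)$
over closed walks of length $m$. A walk contributes only if every pair that it
uses is used at least twice. If such a walk visits $q+1$ nodes, its contribution
is bounded in modulus by $n^{-1}\eps_n^{m-2q}$ times the product of $v'$ over a
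spanning tree. All walks of a given shape therefore contribute at most
$\eps_n^{m-2q}C^q$. Only the walks that traverse a tree twice remain. Thus the
odd moments are $o(1)$, and
\begin{equation}\label{eq:trees}
 \nu_\theta(\lambda^{2k})=\sum_{\mathcal T}\frac1n\sum_{\phi}
 \prod_{ab\in\mathcal T}v'_{\phi(a)\phi(b)}+o(1).
\end{equation}
Here $\mathcal T$ runs over the rooted plane trees with $k$ edges, and $\phi$
over all maps from the vertices of $\mathcal T$ to $V$. Non-injective maps may
be included, because forcing one label to equal another replaces a factor $C$ by
$\max v'_{ij}\le\eps_n^2$.

There are at most $4^k$ trees, and each contributes at most $C^k$. The star
contributes $n^{-1}\sum_iR_i(\theta)^k$. For $k=1$ there is one tree, and for
$k=2$ there are two, both stars. This proves (b).

(c) Take $\theta=(1,\dots,1)$. Removing a leaf from $\mathcal T$ changes its
contribution to~\eqref{eq:trees} by at most
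$C^{k-1}n^{-1}\sum_i|\sum_jv_{ij}-1|$. So every tree contributes $1+o(1)$, and
the even moments tend to the Catalan numbers. Hence $\E\mu_Z\to\sigma$, and (a)
gives convergence in probability.
\end{proof}

\section{The Semicircle Law of Weighted Network $G$}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $r\to0$, and assume (S) or (CL). Then $G$ obeys the semicircle law with
radius $r$ if and only if there are deterministic sets $U\subset V$ with
$|U|=n-o(n)$ and deterministic numbers $b_i>0$ $(i\in U)$ such that, with
\[
 Y_{ij}=\frac{A_{ij}}{s\sqrt{b_ib_j}},\qquad s=\frac r2,
\]
the following hold for every $\eps>0$:
\begin{gather}
 \frac1n\sum_{i\in U}\PP\bigl(|d_i/b_i-1|>\eps\bigr)\to0,\tag{C1}\\
 \frac1n\sum_{i,j\in U}\PP(Y_{ij}>\eps)\to0,\tag{C2}\\
 \frac1n\sum_{i\in U}\Bigl|\sum_{j\in U}\Var(Y_{ij}\wedge1)-1\Bigr|\to0.\tag{C3}
\end{gather}
In that case $\mu_X\to\sigma$ also holds weakly in probability.
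\end{theorem}

For the model of~\cite{SA} the conditions become explicit. Let $\iota$ denote a
uniformly random node, independent of $G$.

\begin{theorem}\label{thm:CL}
Let $G$ be a weighted Chung--Lu network.
\begin{itemize}
\item[(a)] Let $\E W^2<\infty$, where $W$ may depend on $n$, and let $\tilde r$
 be as in~\eqref{eq:SA}. The following are equivalent.
 \begin{itemize}
 \item[(i)] $\tilde r\to0$ and $G$ obeys the semicircle law with radius
  $\tilde r$.
 \item[(ii)] $n\tilde r^2\to\infty$ and, for every $\eps>0$,
 \begin{equation}\label{eq:L}
  \frac1n\sum_{i}\E\Bigl[\frac{W^2}{\E W^2}\,;\
  \frac{W^2}{\E W^2}>\eps\,\frac{\omega_i^2}{\wa}\Bigr]\to0 .
 \end{equation}
 \end{itemize}
\item[(b)] Let $W$ be fixed with $\E W<\infty$, let $\wa=o(n)$, and let $r$ be
 any positive sequence. Then $G$ obeys the semicircle law with radius $r$ if and
 only if
 \begin{equation}\label{eq:H}
  \frac{4\,\E_W\bigl[(W\wedge tr\omega_\iota)^2\bigr]}{r^2\,\wa\,(\E W)^2}\to1
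  \quad\text{in probability, for every }t>0 ,
 \end{equation}
 where $\E_W$ averages over $W$ only.
\item[(c)] Let $W$ be fixed with $\E W^2<\infty$, and let $\wa=o(n)$. Then $G$
 obeys the semicircle law with some radius if and only if
 $\omega_\iota^2/\wa\to\infty$ in probability. The radius then satisfies
 $r/\tilde r\to1$.
\end{itemize}
\end{theorem}

\begin{remark}
If $W\le1$ and the degree condition in~\eqref{eq:SA} holds, every term
of~\eqref{eq:L} vanishes for large $n$. So (a) contains the semicircle law
of~\cite{SA}, now for $N$ itself. It also shows that the requirement
$n\tilde r^2\to\infty$ must be added to that law. This requirement is automatic
if $\wa=o(n)$. In the unweighted case the need for it was noticed
in~\cite[Remark~4]{CCZ}.
\end{remark}

\begin{remark}
Part (c) with $W=1$ settles the problem in~\cite[Remark~3]{CCZ}. That paper
omits loops. This makes no difference under (S), because the expected number of
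loops is $o(n)$ and removing a loop changes one row and one column of $N$.
\end{remark}

We record two facts about (C1)--(C3). They use the elementary bound
\begin{equation}\label{eq:var}
 |\Var\xi-\Var\xi'|\le3\,\PP(\xi\ne\xi')
 \qquad\text{for random variables }\xi,\xi'\in[0,1].
\end{equation}
First, \emph{any $o(n)$ nodes may be deleted from $U$}. By (C3), the variances in
the deleted rows sum to $o(n)$, and by symmetry so do those in the deleted
columns. Second, \emph{$b$ may be replaced by any $b'$ that satisfies (C1)}.
After deleting $o(n)$ nodes we have $b_i'/b_i\to1$ uniformly, which preserves
(C2). To see that (C3) is preserved, use \eqref{eq:var} and (C2) to truncate both
arrays at the common level $A_{ij}=s\sqrt{b_ib_j}/2$. The two variances then
differ by a uniform factor $1+o(1)$.

\subsection{Sufficiency in Theorem~\ref{thm:main}}\label{sec:suf}

Choose $\eps_n\to0$ slowly and delete $o(n)$ nodes from $U$. We may then assume
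that $U\subset V_0$, that $\sum_{i,j\in U}\PP(Y_{ij}>\eps_n)=o(n)$, and that
\begin{equation}\label{eq:reg}
 \PP(|d_i/b_i-1|>\eps_n)\le\eps_n,\qquad
 \sum_{j\in U}\Var(Y_{ij}\wedge1)\le2\qquad(i\in U).
\end{equation}
Let $b_i^*$ be the integer power of $2$ in $[b_i,2b_i)$, and put
\[
 \hat Y_{ij}=\frac{A_{ij}\wedge\eps_ns\sqrt{b_i^*b_j^*}}{s\sqrt{b_ib_j}}
 \le2\eps_n,\qquad Z=\hat Y-\E\hat Y .
\]
Matrices defined on $U\times U$ are always extended by zero. Further truncation
does not increase a variance, and $\hat Y_{ij}=Y_{ij}$ unless $Y_{ij}>\eps_n$.
By \eqref{eq:reg}, \eqref{eq:var} and (C3), Lemma~\ref{lem:unif}(c) applies.
Thus $\mu_Z\to\sigma$ in probability. It remains to show that $X-Z$ is
negligible.

Under (CL), the $b_i^*$ take $O(\log n)$ values. Indeed,
$\omega_i\ge\PP(d_i>0)\ge1/2$ on $U$, and $[1/2,n]$ is covered by $O(\log n)$
intervals of the form $[7y/8,y]$. If $\omega_i\le\omega_j$ lie in one interval,
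Lemma~\ref{lem:CL}(b) and~\eqref{eq:reg} give $1/2\le b_j/b_i\le3$ for large
$n$. So in both settings $\E\hat Y$ is negligible by Lemma~\ref{lem:mean}. The
matrix $Y-\hat Y$ has $o(n)$ nonzero entries in expectation. Hence $Y-Z$ is
negligible.

Call $i$ \emph{regular} if $i\in U$ and $|d_i/b_i-1|\le\eps_n$. The expected
number of other nodes is $o(n)$. Put $\Gamma_i=\sqrt{b_i/d_i}$ for regular $i$,
and $\Gamma_i=1$ otherwise. Then
\[
 X-Z=(X-\Gamma Y\Gamma)+\Gamma(Y-Z)\Gamma+(\Gamma Z\Gamma-Z).
\]
The first term vanishes on pairs of regular nodes, so its expected rank is
$o(n)$. The second term is negligible. The third has Hilbert--Schmidt norm
$O(\eps_n)\hs Z$, and $\E\hs Z^2\le2n$. \qed

\subsection{Exclusion of Heavy Links}

For matrices with i.i.d.\ entries, it is a familiar fact that entries of order
one produce stars, and hence a limiting spectrum with unbounded support; see for
example~\cite{Zak}. Here two difficulties arise. Adding a link raises the
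degrees, and different stars interact through the rest of the matrix, on which we
have no bound. We build the first effect into the definition of a heavy link. We
remove the second by subtracting a coupled copy of the network.

\begin{lemma}\label{lem:heavy}
Assume $s\to0$, \eqref{eq:uan} and $\E\cN_3(X)=o(n)$. Fix
$\delta,\eta\in(0,1)$. Let $U\subset V_0$ and $c_i>0$ be deterministic, with
$\PP(d_i\le2c_i)\ge\delta$ for $i\in U$. Put
\[
 \Phi_{ij}(a)=\frac{a^2}{(a+2c_i)(a+2c_j)},\qquad
 q_{ij}(\eta)=\PP\bigl(\Phi_{ij}(A_{ij})>\eta^2s^2\bigr).
\]
Then there is a deterministic $U'\subset U$ with $|U\setminus U'|=o(n)$ and
$\sum_{i,j\in U'}q_{ij}(\eta)=o(n)$.
\end{lemma}

\begin{proof}
The event $\{d_i-A_{ij}\le2c_i,\ d_j-A_{ij}\le2c_j\}$ is independent of $A_{ij}$
and has probability at least $\delta^2$. On it,
$s^2X_{ij}^2\ge\Phi_{ij}(A_{ij})$. So~\eqref{eq:uan} gives
\begin{equation}\label{eq:qsmall}
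 \max_{i,j\in U}q_{ij}(\eta)\le\max_{i,j\in U}q_{ij}(\eta/2)\to0 .
\end{equation}

Fix an integer $k\ge288/\eta^2$ and put $\beta=\delta^{k+1}/(4k+4)$. Consider
the symmetric arrays $(u_{ij})$ supported on $U\times U$ with
\[
 u_{ii}=0,\qquad 0\le u_{ij}\le q_{ij}(\eta),\qquad \sum_ju_{ij}\le\beta ,
\]
and choose one that maximizes $\sum_{i,j}u_{ij}$. Let
$U'=\{i\in U:\sum_ju_{ij}<\beta\}$. By maximality, $u_{ij}=q_{ij}(\eta)$ for
distinct $i,j\in U'$. Also $\beta|U\setminus U'|\le\sum_{i,j}u_{ij}$, and
$\sum_iq_{ii}(\eta)=o(n)$ by~\eqref{eq:qsmall}. It therefore suffices to prove
that $\sum_{i,j}u_{ij}=o(n)$.

\emph{The coupling.} Write $A_{ij}=Q_{ij}(\xi_{ij})$, where $Q_{ij}$ is
nondecreasing and the $(\xi_{ij})_{i\le j}$ are independent and uniform on
$(0,1)$. Call a pair \emph{switched} if $\xi_{ij}\notin[u_{ij},1-u_{ij}]$, and
\emph{raised} if $\xi_{ij}>1-u_{ij}$. Put $A'_{ij}=Q_{ij}(1-\xi_{ij})$ for
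switched pairs, and $A'_{ij}=A_{ij}$ otherwise. Then $A'$ has the same
distribution as $A$. Let $D'$ and $X'$ be the corresponding matrices, and put
\[
 B=s^{-1}(D\vee D')^{-1/2}(A-A')(D\vee D')^{-1/2}.
\]
We have $B=\Theta X\Theta-\Theta'X'\Theta'$ for some
$\Theta,\Theta'\in[0,1]^n$. By~\eqref{eq:count},
\begin{equation}\label{eq:B}
 \E\cN_6(B)=o(n).
\end{equation}
Take $n$ so large that the maxima in~\eqref{eq:qsmall} are below $1/2$. The
function $\Phi_{ij}$ is increasing, so a raised pair satisfies
$\Phi_{ij}(A_{ij})>\eta^2s^2$ and $\Phi_{ij}(A'_{ij})\le\eta^2s^2/4$. Since
$\Phi_{ij}(a/2)\ge\Phi_{ij}(a)/4$, it also satisfies $A'_{ij}\le A_{ij}/2$.

\emph{Good stars.} Fix a total order $\prec$ on $U$ along which $c_i$ is
nondecreasing. A star consists of a center $i$, a set $J$ of $k$ nodes
$j\prec i$, and the $k$ pairs $ij$. Call it \emph{good} if
\begin{enumerate}
\item its $k$ pairs are raised;
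\item at each node $l$ of the star, the $A$-weights of the pairs outside the
 star sum to at most $2c_l$;
\item no other pair containing a node of the star is switched.
\end{enumerate}
Requirements 2 and 3 are jointly independent of requirement 1. Requirement 2 is
an intersection of $k+1$ decreasing events, each of probability at least
$\delta$. Decreasing events of independent variables are positively correlated
(Harris's inequality~\cite{Har}), so it has probability at least
$\delta^{k+1}$. Requirement 3 fails with probability at most
$2(k+1)\beta=\delta^{k+1}/2$. Hence
\begin{equation}\label{eq:good}
 \PP\bigl((i,J)\text{ is good}\bigr)\ge
 \tfrac12\delta^{k+1}\prod_{j\in J}u_{ij}.
\end{equation}

A good star is a connected component of the graph of switched pairs. Distinct
good stars are therefore disjoint, and each is a direct summand of $B$. On its
nodes $d_l'\le d_l$. Write $a_j=A_{ij}$ and $\Sigma=\sum_{j\in J}a_j$. The square
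of the largest eigenvalue of this summand is
\[
 \sum_{j\in J}B_{ij}^2\ge
 \frac1{4s^2}\sum_{j\in J}\frac{a_j^2}{(2c_i+\Sigma)(2c_j+a_j)} .
\]
If $\Sigma\le2c_i$, the right side is at least
$(8s^2)^{-1}\sum_j\Phi_{ij}(a_j)>k\eta^2/8\ge36$. If $\Sigma>2c_i$, the largest
$a_j$ satisfies $2c_j\le2c_i<\Sigma\le ka_j$. Its term alone contributes at least
$1/(8k(k+1)s^2)$, which exceeds $36$ for large $n$ because $s\to0$. So the number
of good stars is at most $\cN_6(B)$.

Finally, put $m_i=\sum_{j\prec i}u_{ij}\le1$. Expanding $m_i^k$ gives
\[
 k!\sum_J\prod_{j\in J}u_{ij}\ge m_i^k-\binom k2\max_ju_{ij}.
\]
By \eqref{eq:qsmall}, \eqref{eq:B} and \eqref{eq:good}, we get
$\sum_im_i^k=o(n)$. H\"older's inequality gives
$\sum_{i,j}u_{ij}=2\sum_im_i=o(n)$.
\end{proof}

\subsection{Necessity in Theorem~\ref{thm:main}}

Assume $\E\mu_X\to\sigma$. Each isolated node gives a zero row of $X$. Since
$\sigma$ is supported on $[-2,2]$ and has no atom,
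\begin{equation}\label{eq:basic}
 \E\cN_3(X)=o(n),\qquad \sum_i\PP(d_i=0)=o(n).
\end{equation}
Fix $\delta\in(0,1/16)$. We construct $U$ and $b$ for which (C1)--(C3) hold up to
errors that vanish with $\delta$. The $o(\cdot)$ terms below may depend on
$\delta$.

\medskip\noindent\emph{Step 1: provisional degrees.}
We find $U\subset V_0$ with $|U|=n-o(n)$ and numbers $c_i>0$ such that
\begin{equation}\label{eq:quant}
 \PP(d_i<c_i)\le2\delta,\qquad \PP(d_i\le2c_i)\ge\delta\qquad(i\in U).
\end{equation}
Under (S), let $c_i$ be a $2\delta$-quantile of $d_i$. Under (CL), nodes with
$\omega_i\le1/2$ are isolated with probability at least $1/2$. There are $o(n)$
of them by~\eqref{eq:basic}, and we discard them. Divide the remaining nodes into
$O(\log n)$ classes, within each of which all ratios $\omega_i/\omega_j$ are at
least $1-\delta/2$. On each class, let $c_i$ be a $2\delta$-quantile of the
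degree of a member with the smallest $\omega$. Lemma~\ref{lem:CL}(b) gives
\eqref{eq:quant}, and the $c_i$ take $O(\log n)$ values. In both settings
$c_i=0$ implies $\PP(d_i=0)\ge\delta$. This happens for $o(n)$ nodes, which we
also discard.

Apply Lemma~\ref{lem:heavy} with $\eta$ tending to zero sufficiently slowly, and
shrink $U$ by $o(n)$ nodes. We obtain $\eps_n\to0$ with
\begin{equation}\label{eq:fewheavy}
 \sum_{i,j\in U}q_{ij}(\eps_n^2)=o(n).
\end{equation}
Call a pair in $U$ \emph{heavy} if $\Phi_{ij}(A_{ij})>\eps_n^4s^2$.

\medskip\noindent\emph{Step 2: truncation.}
For $i,j\in U$ put
\[
 \tilde Y_{ij}=\frac{A_{ij}}{s\sqrt{c_ic_j}},\qquad
 \hat Y_{ij}=\tilde Y_{ij}\wedge\eps_n,\qquad
 T_i=\sqrt{\frac{c_i}{d_i\vee c_i}},
\]
and extend these by zero. Let $\ell=\eps_n^{-1}-2$ and
$\zeta_i=\sum_{j\in V}\PP(A_{ij}>\ell c_i)$. For large $n$ we have $\ell\ge2$,
so
\begin{equation}\label{eq:zeta}
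 \delta\le\PP\bigl(\max_jA_{ij}\le\ell c_i\bigr)\le e^{-\zeta_i},
 \qquad\text{and hence}\qquad\zeta_i\le\log(1/\delta).
\end{equation}
Note that
\[
 \frac{\Phi_{ij}(A_{ij})}{s^2}
 =\frac{\tilde Y_{ij}^2}{(2+A_{ij}/c_i)(2+A_{ij}/c_j)} .
\]
So a non-heavy pair with $\tilde Y_{ij}>\eps_n$ has $A_{ij}>\ell(c_i\wedge c_j)$.
With~\eqref{eq:fewheavy}, this gives
\begin{equation}\label{eq:exceed}
 \sum_{i,j\in U}\PP(\tilde Y_{ij}>\eps_n)\le2\sum_{i\in U}\zeta_i+o(n).
\end{equation}
Since $d_i\vee c_i\ge(A_{ij}+2c_i)/3$, a non-heavy pair also has
$T_iT_j\tilde Y_{ij}\le3\eps_n^2$. It follows that $T(\tilde Y-\hat Y)T$ is
negligible. Its heavy entries form a matrix of expected rank $o(n)$. The squares
of its other entries have expected sum $O(\eps_n^4n)$, by \eqref{eq:zeta}
and~\eqref{eq:exceed}.

\medskip\noindent\emph{Step 3: bounding the variances.}
Put $w_{ij}=\Var\hat Y_{ij}$ and $C=80/\delta^2$. We have no bound yet on the row
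sums of $w$, so we use a capped version of Sinkhorn's matrix scaling. Let
$x\in(0,1]^n$ maximize
\[
 C\sum_i\log x_i-\frac12\sum_{i,j}w_{ij}x_ix_j .
\]
The maximum exists because this function tends to $-\infty$ when
$\min_ix_i\to0$. Put $v_{ij}=x_ix_jw_{ij}$ and $F=\{i:x_i<1\}$. The first-order
conditions say that $\sum_jv_{ij}\le C$ for all $i$, with equality for $i\in F$.
In particular $F\subset U$. Define
\[
 Z_{ij}=\sqrt{x_ix_j}\,(\hat Y_{ij}-\E\hat Y_{ij}),\qquad
 \Xi_i=\sqrt{\frac{x_id_i}{d_i\vee c_i}}\ \ (i\in U),\qquad
 \Xi_i=0\ \ (i\notin U).
\]
Then $(\Xi X\Xi)_{ij}=\sqrt{x_ix_j}\,T_iT_j\tilde Y_{ij}$. By Step 2 and
Lemma~\ref{lem:mean}, the matrix $\Xi X\Xi-TZT$ is negligible.

The matrix $Z$ satisfies the assumptions of Lemma~\ref{lem:unif}. Evaluate the
deterministic maps $\theta\mapsto\nu_\theta$ and $\theta\mapsto R_i(\theta)$ at
the random point $T$, and put $\bar\nu=\E\nu_T$ and $R_i=R_i(T)$.
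Lemma~\ref{lem:unif}(a) gives
\begin{equation}\label{eq:nubar}
 \bar\nu(f)-\E\mu_{\Xi X\Xi}(f)\to0\qquad(f\in C_c^\infty(\mathbb R)).
\end{equation}
By Lemma~\ref{lem:unif}(b), each moment of $\bar\nu$ is bounded in $n$. Every
subsequence therefore has a further subsequence along which $\bar\nu$ converges
weakly and in all moments. By \eqref{eq:nubar}, \eqref{eq:count}
and~\eqref{eq:basic}, every such limit is supported on $[-3,3]$.
Lemma~\ref{lem:unif}(b) now gives $\limsup n^{-1}\sum_i\E R_i^k\le9^k$ for every
$k$. By Markov's inequality with $k$ large,
\[
 \sum_i\PP(R_i>10)=o(n).
\]
On the other hand, $T_i^2\ge1/2$ when $d_i\le2c_i$. By~\eqref{eq:quant} and
Harris's inequality, $\E T_i^2T_j^2\ge\delta^2/4$ for $i,j\in U$. For $i\in F$
this gives $\E R_i\ge C\delta^2/4=20$. Since $R_i\le C$, we get
$\PP(R_i>10)\ge10/C$ for these $i$. Hence $|F|=o(n)$.

\medskip\noindent\emph{Step 4: the random row sums are close to one.}
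We have $\Xi_i=1$ whenever $i\in U\setminus F$ and $d_i\ge c_i$. Therefore
$\E\rank(X-\Xi X\Xi)\le4\delta n+o(n)$. We now compare the second and fourth
moments, following Chin~\cite{Chin}. Fix $f\in C_c^\infty(\mathbb R)$ equal to
the polynomial $P$ on $[-3,3]$, and put $K=4\|f'\|_1$, an absolute constant. We
have $\sigma(f)=\sigma(P)=0$. By \eqref{eq:pert} and~\eqref{eq:nubar},
$\limsup\bar\nu(f)\le K\delta$. The description of the limits of $\bar\nu$ in
Step 3 shows that $\bar\nu(P)-\bar\nu(f)\to0$. So Lemma~\ref{lem:unif}(b) gives
\begin{equation}\label{eq:R}
 \frac1n\sum_i\E(R_i-1)^2\le K\delta+o(1).
\end{equation}

This improves~\eqref{eq:exceed}. If $\max_jA_{ij}>\ell c_i$, then
$R_i\le C/\ell\le1/2$ for large $n$. By \eqref{eq:zeta} and~\eqref{eq:R}, it
follows that $n^{-1}\sum_{i\in U}(1-e^{-\zeta_i})\le4K\delta+o(1)$. Since
$\zeta\le(1+\zeta)(1-e^{-\zeta})$ for $\zeta\ge0$, we obtain
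\begin{equation}\label{eq:exceed2}
 \frac1n\sum_{i,j\in U}\PP(\tilde Y_{ij}>\eps_n)
 \le8K\delta\log(e/\delta)+o(1).
\end{equation}

\medskip\noindent\emph{Step 5: the degrees concentrate.}
For $i\in U$ put $t_i=\E T_i^2\in(0,1]$ and $g_i=\sum_{j\in U}v_{ij}t_j$. The
variable $T_j$ depends only on the pairs that contain $j$. Expand each $T_j^2$
in its orthogonal (Hoeffding) decomposition, whose components are indexed by sets
of pairs. For a nonempty set of pairs, at most two nodes lie in all of its pairs.
So each nonconstant component occurs for at most two indices $j$, and
\[
 \Var\Bigl(\sum_jv_{ij}T_j^2\Bigr)\le2\sum_jv_{ij}^2\Var(T_j^2)\le2C\eps_n^2 .
\]
Thus $\E(R_i-T_i^2g_i)^2\le2C\eps_n^2$. By~\eqref{eq:R} and Jensen's inequality,
\begin{equation}\label{eq:tg}
 \frac1n\sum_{i\in U}(t_ig_i-1)^2
 \le\frac1n\sum_{i\in U}\E(T_i^2g_i-1)^2\le K\delta+o(1).
\end{equation}
Define
\[
 b_i=\frac{c_i}{x_it_i}\qquad(i\in U).
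\]
If $i\notin F$ and $d_i\ge c_i$, then $d_i/b_i=t_i/T_i^2$. If in addition
$t_ig_i$ and $T_i^2g_i$ both lie within $\delta^{1/4}$ of $1$, then
$|d_i/b_i-1|\le4\delta^{1/4}$. By \eqref{eq:quant} and~\eqref{eq:tg},
\begin{equation}\label{eq:C1approx}
 \frac1n\sum_{i\in U}\PP\bigl(|d_i/b_i-1|>4\delta^{1/4}\bigr)
 \le2\delta+2K\sqrt\delta+o(1).
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
With this $b$ we have $Y_{ij}=\sqrt{x_it_ix_jt_j}\,\tilde Y_{ij}\le\tilde Y_{ij}$.
So for each fixed $\eps$, the left side of (C2) is bounded by the right side
of~\eqref{eq:exceed2}. Unless $\tilde Y_{ij}>\eps_n$, the variable
$Y_{ij}\wedge1$ equals $\sqrt{x_it_ix_jt_j}\,\hat Y_{ij}$. The latter has
variance $t_it_jv_{ij}$, and these variances sum over $j$ to $t_ig_i$. By
\eqref{eq:var}, \eqref{eq:exceed2} and~\eqref{eq:tg}, the left side of (C3) is at
most
\[
 \sqrt{K\delta}+24K\delta\log(e/\delta)+o(1).
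\]
Together with~\eqref{eq:C1approx}, this shows that the left sides of (C1)--(C3)
with $\eps=4\delta^{1/4}$ are at most $K'\sqrt\delta+o(1)$, where $K'$ is
absolute. Letting $\delta=\delta_n\to0$ sufficiently slowly gives $U$ and $b$
that satisfy (C1)--(C3) for every $\eps>0$. \qed

\subsection{Proof of Theorem~\ref{thm:CL}}

All statements are invariant under rescaling of $W$, so let $\E W=1$. Put
\[
 h(y)=\frac{\E(W\wedge y)^2}{s^2\wa},\qquad y_{ij}=s\sqrt{\omega_i\omega_j}.
\]
The function $h$ is nondecreasing. Condition~\eqref{eq:H} says that
$h(ts\omega_\iota)\to1$ in probability for every $t>0$. Since
$(W\wedge y)^2\le yW$, we have $h(ts\omega_i)\le t\omega_i/(s\wa)$. Also, at
least half of the nodes have $\omega_i\le2\wa$. Hence \eqref{eq:H} implies
\begin{equation}\label{eq:Hcons}
 \omega_\iota/(s\wa)\to\infty\ \text{ in probability},\qquad s\to0 .
\end{equation}

Let (C3$'$) denote (C3) with $\Var(Y_{ij}\wedge1)$ replaced by
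$\E(Y_{ij}\wedge1)^2$. We first prove the following claim, in which $W$ may
depend on $n$.

\medskip\noindent\emph{Claim. For $b_i=\omega_i$, condition \eqref{eq:H} holds if
and only if (C2) and (C3$'$) hold for some $U$ with $|U|=n-o(n)$.}

\medskip
For this $b$ we have
\begin{equation}\label{eq:hY}
 \E(Y_{ij}\wedge t)^2=h(ty_{ij})/n .
\end{equation}
Assume~\eqref{eq:H}. A diagonal argument gives $U$ such that
$h(ts\omega_i)\to1$ uniformly on $U$ for every $t$. Since $y_{ij}$ lies between
$s\omega_i$ and $s\omega_j$, also $h(ty_{ij})\to1$ uniformly. This gives
(C3$'$). It gives (C2) as well, because
$\frac34t^2\,\PP(Y_{ij}>t)\le\E(Y_{ij}\wedge t)^2-\E(Y_{ij}\wedge\frac t2)^2$.

Conversely, assume (C2) and (C3$'$), fix $t$, and put $h_{ij}=h(ty_{ij})$. Let
$\mathsf i,\mathsf i',\mathsf j$ be independent and uniform on $U$, and put
$\bar h_i=\E h_{i\mathsf j}$. By (C2), the truncation level in (C3$'$) can be
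changed from $1$ to $t$. So~\eqref{eq:hY} gives $\E|\bar h_{\mathsf i}-1|\to0$.
Any two rows of $(h_{ij})$ are ordered entrywise, and hence
\[
 \E|h_{\mathsf i\mathsf j}-\bar h_{\mathsf j}|
 \le\E|h_{\mathsf i\mathsf j}-h_{\mathsf i'\mathsf j}|
 =\E|\bar h_{\mathsf i}-\bar h_{\mathsf i'}|\to0 .
\]
Thus $h_{\mathsf i\mathsf j}\to1$ in probability. Since $h_{ij}$ lies between
$h_{ii}$ and $h_{jj}$, for $\gamma>0$ we have
$\PP(h_{\mathsf i\mathsf i}>1+\gamma)^2\le\PP(h_{\mathsf i\mathsf j}>1+\gamma)$,
and likewise for the lower tail. This proves~\eqref{eq:H} and the claim.

\medskip\noindent\emph{Part (a).}
Put $\kappa=\E W^2\ge1$ and $r=\tilde r$, so that $s^2\wa=\kappa$. Then
$ns\ge\sqrt n$, so (CL) holds. The inequalities
\[
 \tfrac34W^2\mathbf 1_{\{W>2y\}}\le W^2-(W\wedge y)^2\le W^2\mathbf 1_{\{W>y\}}
\]
show that \eqref{eq:L} is equivalent to~\eqref{eq:H}. For $b_i=\omega_i$, direct
computation gives
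\begin{equation}\label{eq:direct}
 \E\Bigl(\frac{d_i}{\omega_i}-1\Bigr)^2\le\frac\kappa{\omega_i},\qquad
 \frac1n\sum_{i,j\in V}(\E Y_{ij})^2=\frac1{ns^2},\qquad
 \frac1n\sum_{i,j\in V}\Var Y_{ij}=1-\frac1{ns^2}.
\end{equation}
In particular, (C3) and (C3$'$) are equivalent when $ns^2\to\infty$.

Assume (ii). By~\eqref{eq:Hcons}, $s\to0$ and $\omega_\iota/\kappa\to\infty$ in
probability. So (C1) holds with $b_i=\omega_i$ by~\eqref{eq:direct}. The claim
gives (C2) and (C3), and Theorem~\ref{thm:main} gives (i).

Assume (i), and take $U$ and $b$ from Theorem~\ref{thm:main}. We must show that
$b$ can be replaced by $\omega$. Fix $M$ and let
$V_M=\{i:\omega_i\le M\kappa\}$. Lemma~\ref{lem:CL}(a) and
$\sum_j\sqrt{\omega_j}\le n\sqrt{\wa}$ give
\[
 \sum_j\E X_{ij}\le e\sqrt{\omega_i/\kappa}\le e\sqrt M\qquad(i\in V_M).
\]
Let $X^M$ consist of the entries of $X$ in the rows and columns of $V_M$. Take
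$\eps_n$ and the regular nodes as in Sect.~\ref{sec:suf}. The entries of $X^M$
that have a non-regular index, or have $Y_{ij}>\eps_n$, form a matrix of expected
rank $o(n)$. The other entries are at most $2\eps_n$, so their squares have
expected sum at most $4e\sqrt M\eps_nn$. Thus $X^M$ is negligible, and
$\E\mu_{X-X^M}\to\sigma$. But $X-X^M$ has at least $|V_M|$ zero rows, so
$|V_M|=o(n)$.

Hence $\omega_\iota/\kappa\to\infty$ in probability. By~\eqref{eq:direct},
$\omega$ satisfies (C1), and we may take $b=\omega$. Since
$\Var(Y_{ij}\wedge1)\le\Var Y_{ij}$, condition (C3) and the last identity
in~\eqref{eq:direct} force $ns^2\to\infty$. So (C3$'$) holds, and the claim gives
\eqref{eq:H}. This proves (ii).

\medskip\noindent\emph{Part (b).}
Now (S) holds, and we may always take $U\subset V_0$. There (C3) and (C3$'$) are
equivalent, because $(\E(Y_{ij}\wedge1))^2\le p_{ij}\E(Y_{ij}\wedge1)^2$. For
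every $M$, truncation of the weights at $M$ gives
\begin{equation}\label{eq:lln}
 \E|d_i/\omega_i-1|\le2\,\E[W;W>M]+M/\sqrt{\omega_i}.
\end{equation}
So $b=\omega$ satisfies (C1) whenever $\omega_\iota\to\infty$ in probability. By
Theorem~\ref{thm:main} and the claim, it is enough to show that each side of the
asserted equivalence implies $s\to0$ and $\omega_\iota\to\infty$ in probability.

Assume~\eqref{eq:H}. Then $s\to0$ by~\eqref{eq:Hcons}. The function
$\E(W\wedge y)^2/y^2$ is nonincreasing and at most $1$. For $y\le M$ this gives
$h(ty)/h(y)\le t^2M^2/\E(W\wedge M)^2$, which is below $1/2$ for a small fixed
$t$. Therefore \eqref{eq:H} forces
\begin{equation}\label{eq:sw}
 s\omega_\iota\to\infty\quad\text{in probability},
\end{equation}
and in particular $\omega_\iota\to\infty$.

Assume instead the semicircle law, so that~\eqref{eq:basic} holds. Then
$\sum_i\omega_i\ge\sum_i\PP(d_i>0)=n-o(n)$, so $\rho\to0$. Also
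$p_{ij}\le\omega_i\sqrt\rho$. A node with $\omega_i\le M$ is therefore isolated
with probability at least $e^{-2M}$ for large $n$. By~\eqref{eq:basic},
$\omega_\iota\to\infty$ in probability. Next, by the arithmetic--geometric mean
inequality,
\[
 s^2\,\E\mu_X(\lambda^2)
 =\frac1n\E\sum_{i,j}\frac{A_{ij}}{d_i}\frac{A_{ij}}{d_j}
 \le\frac1n\E\sum_{i,j}\frac{A_{ij}^2}{d_i^2}
 \le\E\max_j\frac{A_{\iota j}}{d_\iota}.
\]
The right side tends to zero, by~\eqref{eq:lln} and the bound
$\PP(\max_jA_{ij}>\eps\omega_i)\le\omega_i\PP(W>\eps\omega_i)$, which vanishes as
$\omega_i\to\infty$. Since $\liminf\E\mu_X(\lambda^2)\ge1$, we get $s\to0$.

\medskip\noindent\emph{Part (c).}
If $\E W^2<\infty$, then~\eqref{eq:H} is equivalent to \eqref{eq:sw} together
with $s^2\wa\to\E W^2$. These two conditions say that $r/\tilde r\to1$ and
$\omega_\iota^2/\wa\to\infty$ in probability. \qed

\section{Examples}\label{sec:ex}

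\paragraph{Pareto weights.}
The experiments in~\cite{SA} use Pareto weights. Take a Chung--Lu network with
$\wa\to\infty$, $\wa=o(n)$ and $\PP(W>y)=y^{-\alpha}$ for $y\ge1$. Suppose that
$\log\omega_\iota/\log\wa\to\gamma\in(1/2,1]$ in probability. Then a semicircle
law with some radius $r\to0$ holds exactly when $\alpha\ge2$.

For $\alpha>2$, Theorem~\ref{thm:CL}(c) gives the law with radius $\tilde r$. For
$\alpha=2$, we have $\E W=2$ and $\E(W\wedge y)^2=1+2\log y$ for $y\ge1$. So
Theorem~\ref{thm:CL}(b) gives the law with
\[
 r=\sqrt{(2\gamma-1)\,\frac{\log\wa}{\wa}} .
\]
This radius depends on the typical degree as well as on the average degree. For
$\alpha<2$, we have $\E(W\wedge y)^2\le\frac2{2-\alpha}y^2\PP(W>y)$ for all
$y>0$. Hence $\Var(Y_{ij}\wedge1)\le\frac2{2-\alpha}\PP(Y_{ij}>1)$ for every
choice of $b$, and (C2) contradicts (C3).

\paragraph{Dense networks.}
Take a Chung--Lu network with $\omega_{\min}\ge cn$ for a constant $c>0$. Let $W$
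be fixed, with $\E W=1$ and $1<\kappa=\E W^2<\infty$. Let $r\to0$ and
$nr\to\infty$. By~\eqref{eq:lln}, we may take $b=\omega$. Since
$y_{ij}\to\infty$ uniformly, the $i$-th row sum in (C3) is
$(\kappa-\omega_i/n+o(1))/(s^2\wa)$. So (C3) is equivalent to
\[
 \frac{\omega_\iota-\wa}{n}\to0\ \text{ in probability},\qquad
 r\sim2\sqrt{\frac{\kappa-\wa/n}{\wa}} .
\]
For this radius $y_{ij}$ is of order $\sqrt n$, and (C2) follows from
$y^2\PP(W>y)\to0$. The displayed conditions are therefore necessary and
sufficient. Unlike in the sparse case, most expected degrees must be nearly
equal.

\paragraph{Communities.}
Divide $V$ into a fixed number of groups with limiting proportions $\pi_a>0$.
Join nodes of groups $a$ and $a'$ with probability $\omega P_{aa'}/n$, where
$P_{aa'}>0$ is fixed and symmetric, $\omega\to\infty$ and $\omega=o(n)$. Give
these links a fixed weight distribution $W_{aa'}$ of finite variance. Put
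$m_a=\sum_{a'}\pi_{a'}P_{aa'}\E W_{aa'}$, and let $r=r_0/\sqrt\omega$ for a
constant $r_0>0$. Then (C1) and (C2) hold with $b_i=\omega m_a$ on group $a$. By
(C3), the semicircle law with radius $r$ holds if and only if
\[
 \sum_{a'}\frac{\pi_{a'}P_{aa'}\E W_{aa'}^2}{m_am_{a'}}=\frac{r_0^2}{4}
 \qquad\text{for every }a .
\]

\section{Conclusion and Future Work}\label{sec:con}

For radii $r\to0$, we have characterized the semicircle law of the normalized
Laplacian for sparse networks with independent links, and for weighted Chung--Lu
networks with $nr\to\infty$. The law holds exactly when, outside $o(n)$ nodes,
the degrees concentrate, large normalized weights are rare, and the truncated
variances balance. For the radius $\tilde r\to0$ of~\cite{SA}, this amounts to
condition~\eqref{eq:L} together with $n\tilde r^2\to\infty$.

Theorem~\ref{thm:main} leaves two ranges open. One consists of radii that do not
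tend to zero, where stars need not create eigenvalues outside the semicircle.
The other consists of dense networks with $r=O(1/n)$. It would also be useful to
have an equally exact condition for the extreme nontrivial eigenvalues to
approach the endpoints of the semicircle.

\end{document}
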